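\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\PP{{\mathbb P}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\cX{{\mathcal X}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{The M\'ezard-Parisi equation for matchings with rounded edge-lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The truncated cavity equation of the random assignment problem in pseudo-dimension $d\geq 1$ is known to have a globally attractive solution at every truncation level $\lambda$. We ask whether this remains true when the edge-lengths and $\lambda$ are rounded to multiples of a mesh $h$. We show that attractivity fails for all large $\lambda$. This holds for every $h>0$ when $d=1$, and for every $h$ outside a set that can accumulate only at $0$ when $d>1$. For $d=1$ and $h\to0$, we locate the transition at $\lambda=2\pi^2/h+O(\ln\frac1h)$.
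\end{abstract}

\section{Introduction}
In the \emph{random assignment problem}, the edges of $K_{n,n}$ receive \textsc{iid} lengths and one looks for the shortest perfect matching. Suppose that a length is below $x$ with probability $\sim x^d$ as $x\to0^+$. M\'ezard and Parisi \cite{MP} predicted that the large $n$ limit is then governed by the \emph{cavity equation}
\begin{equation}\label{rde}
f(x)=\exp\left(-\int_{-x}^{\infty}d(x+y)^{d-1}f(y)\,dy\right),
\end{equation}
and Aldous \cite{Al} confirmed this for $d=1$. To treat other exponents, W\"astlund \cite{Wa} allowed each vertex to stay unmatched at a price $\lambda$. This leads to the recursion
\begin{equation}\label{rec}
Z=\min\Big\{\lambda,\ \min_{i\geq1}\,(\xi_i-Z_i)\Big\},
\end{equation}
where the $\xi_i$ form a Poisson process of intensity $dx^{d-1}$ on $[0,\infty)$ and the $Z_i$ are \textsc{iid} and independent of it. On tail functions, (\ref{rec}) acts as
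\begin{equation}\label{trunc}
(T_\lambda f)(x)=\exp\left(-\int_{-x}^{\lambda}d(x+y)^{d-1}f(y)\,dy\right).
\end{equation}
The central result of \cite{Wa} is that for $d\geq1$ and every $\lambda$, the operator $T_\lambda$ is \emph{attractive}: all its orbits converge to a single fixed point $f_\lambda$. Larsson \cite{La} extended this to $0<d<1$. For $d>1$, Salez \cite{Sa} showed that $f_\lambda$ tends to the unique solution of (\ref{rde}) as $\lambda\to\infty$. He also deduced attractivity from a conservation law: two functions that are exchanged by $T_\lambda$ must agree at the point $\lambda$.

This conservation law is obtained by differentiating $T_\lambda f$, so it relies on the lengths being continuous. The argument of \cite{Wa} likewise excludes ties, and the general theory of Enriquez, Liu, M\'enard and Perchet \cite{ELMP} assumes atomless weights. Some assumption is needed. If all usable edges have the same length, the recursion reduces to $u\mapsto e^{-cu}$, which is not attractive when the mean degree $c$ exceeds $e$. This is the transition of Karp and Sipser \cite{KS}, see also \cite{HM}. But it is caused by one large atom, and small atoms might be expected to be harmless. We therefore ask: \emph{does attractivity survive a fine rounding of the lengths?}

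Fix a mesh $h>0$, round each $\xi_i$ up to a multiple of $h$, and let $\lambda=Nh$ with $N\geq 1$ an integer. For $d=1$ this corresponds to integer costs uniform on $\{1,\ldots,\lfloor n/h\rfloor\}$, a model studied for $h=1$ in \cite{Pa}. In terms of $f(j)=\PP(Z>jh)$, $j<N$, the recursion (\ref{rec}) now acts as
\[
(T_{\lambda,h}f)(j)=\exp\left(-h^d\sum_{k=-j}^{N-1}m_{j+k}f(k)\right),\qquad m_l=(l+1)^d-l^d.
\]
We use this formula for all $|j|\leq N$ and all $[0,1]$-valued $f$. It is just (\ref{trunc}), applied to a step function and evaluated on the grid. Since $T_{\lambda,h}$ reverses order, the monotone limits
\[
f^-=\lim_{n\to\infty}T_{\lambda,h}^{2n}{\bf 0}\ \leq\ f^+=\lim_{n\to\infty}T_{\lambda,h}^{2n+1}{\bf 0}
\]
exist, are exchanged by $T_{\lambda,h}$, and enclose all limit points of all orbits. Attractivity thus means $f^-=f^+$. Our first result says that for large $\lambda$, these two functions are instead almost as far apart as possible.

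\begin{theorem}\label{th:main}
Let $d\geq1$. There is a bounded set $E_d\subset(0,\infty)$, with no accumulation point other than possibly $0$, such that for every $h\notin E_d$,
\begin{equation}\label{pinned}
\sup_{N\geq1}\ \sum_{|j|\leq N}\big(1-f^+(j)+f^-(j)\big)<\infty.
\end{equation}
In particular, $T_{\lambda,h}$ fails to be attractive for all large $\lambda\in h\N$. Moreover, $E_1=\emptyset$.
\end{theorem}

In the classical case $d=1$, we determine where the failure begins.

\begin{theorem}\label{th:threshold}
Let $d=1$. There are constants $h_0,C>0$ such that for all $h<h_0$ and $\lambda\in h\N$, the operator $T_{\lambda,h}$ is
\[
\text{attractive if }\ \lambda\leq\frac{2\pi^2}{h}-C\ln\frac1h,\qquad\text{and not attractive if }\ \lambda\geq\frac{2\pi^2}{h}.
\]
\end{theorem}

The picture behind the proofs is as follows. Without truncation, a solution $f$ of (\ref{rde}) belongs to a continuum of $2$-cycles $(f(\cdot-t),f(\cdot+t))$. Truncation drives $t$ to $0$, but only with a force that vanishes as $\lambda\to\infty$, like $e^{-\lambda}$ when $d=1$. On a lattice the continuum breaks up and the iteration gets stuck. For $d=1$ we show that rounding violates the conservation law of \cite{Sa} by an amount $e^{-2\pi^2/h}$, up to powers of $h$. The threshold is where the two effects balance.

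\paragraph{Remark 1.}
The functions $f^\pm$ describe the two extreme valuations of the game \emph{Graph Exploration} of \cite{Wa}, played with rounded lengths. When they differ, the game has no well-defined value with positive probability. Note also that the limits $h\to0$ and $\lambda\to\infty$ do not commute. For fixed $\lambda$ and $n$, the iterate $T_{\lambda,h}^n{\bf 0}$ approximates $T_\lambda^n{\bf 0}$ as $h\to0$, so both $f^\pm$ approach $f_\lambda$. For fixed $h\notin E_d$, monotonicity and (\ref{pinned}) give $f^+\to1$ and $f^-\to0$ pointwise. For $d>1$, we know neither whether $E_d$ is empty nor the size of the threshold.

\paragraph{Remark 2.}
Other games with integer weights on trees are studied in \cite{ARS,KPRS}, and the pinning of fronts by a lattice is familiar in reaction-diffusion systems \cite{Ke}. For $d=1$ we borrow several ideas from the theory of area-preserving maps, although all the estimates are proved here. The argument giving $E_1=\emptyset$ is Ushiro's \cite{Us}. Exponentially small upper bounds on the splitting of separatrices were obtained by Fontich and Sim\'o \cite{FS}. Reading a lower bound near a complex singularity is Lazutkin's method, completed by Gelfreich \cite{Ge}. Positivity was used to show that the resulting constant is non-zero, for other maps, by Suris \cite{Su} and by Gelfreich and Sauzin \cite{GS}.

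\paragraph{}
Section 2 reduces (\ref{pinned}) to the existence of a strict sub-solution of the un-truncated equation. Section 3 produces one for all but exceptional meshes. Section 4 recasts the case $d=1$ as a planar map and completes the proof of Theorem \ref{th:main}. Section 5 measures the defect in the conservation law, and Section 6 deduces Theorem \ref{th:threshold}. The letters $C,\delta$ denote positive constants that may change from line to line.

\section{The rounded cavity equation $(\lambda<\infty)$}
Put $c=h^d$ and $m_l=0$ for $l<0$. Since $d\geq1$, the sequence $m$ is non-decreasing, with $m_0=1$ and
\begin{equation}\label{m}
m_{j+k}\leq Ck^d\,m_{\max(j,0)}\qquad(j\in\Z,\ k\geq1).
\end{equation}
For $f\colon\Z\to[0,\infty)$, define
\[
(Kf)(j)=c\sum_{k\in\Z}m_{j+k}f(k)\qquad\text{and}\qquad Tf=e^{-Kf}.
\]
The operator $T$ reverses order and maps $f(\cdot-n)$ to $(Tf)(\cdot+n)$. A \emph{profile} is a non-zero, non-increasing $f\colon\Z\to[0,1]$ which decays faster than any power at $+\infty$. Every profile satisfies
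\begin{equation}\label{low}
(Kf)(j)\geq cf(k)(j+k+1)^d\qquad(j+k\geq0),
\end{equation}
so $Tf$ is again a profile. By (\ref{m}), the function $1-Tf\leq Kf$ decays faster than any power at $-\infty$.

A profile $f$ is a \emph{cycle} if $T^2f=f$, and a \emph{barrier} if $T^2f\geq f$ and $T^2f\neq f$. If instead $T^2f\leq f$ and $T^2f\neq f$, then $Tf$ is a barrier, because $K(f-T^2f)$ is non-negative and non-zero.

\begin{lemma}\label{lm:compare}
Let $\phi$ be a profile that vanishes on $[L,\infty)$ and satisfies $T^2\phi\geq\phi$. With $n=N-L$, we have for $|j|\leq N$,
\[
f^+(j)\geq(T^2\phi)(j-n)\qquad\text{and}\qquad f^-(j)\leq(T\phi)(j+n).
\]
\end{lemma}
\begin{proof}
The function $\psi=\phi(\cdot-n)$ vanishes on $[N,\infty)$. On $[-N,N]$ we therefore have $T_{\lambda,h}\psi=T\psi$ and $T_{\lambda,h}^2\psi\geq T^2\psi\geq\psi$. So the sequence $T_{\lambda,h}^{2k}\psi$ is non-decreasing, and its limit is at most $f^+$. This gives $f^+\geq T^2\psi\geq\psi$, and then $f^-=T_{\lambda,h}f^+\leq T\psi$.
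\end{proof}

\begin{proposition}\label{pr:barrier}
If a barrier exists, then (\ref{pinned}) holds.
\end{proposition}
\begin{proof}
Let $f$ be a barrier, translated so that $\eta=(T^2f)(0)-f(0)>0$. Set $\phi=(T^2f){\bf 1}_{(-\infty,L)}$. It suffices to show that $T^2\phi\geq\phi$ for some $L$. Indeed, Lemma \ref{lm:compare} then bounds the sum in (\ref{pinned}) by
\[
\sum_{j\leq L}\big(1-(T^2\phi)(j)\big)+\sum_{j\geq-L}(T\phi)(j)<\infty.
\]
We have $\phi-f\geq\eta{\bf 1}_{\{0\}}-f{\bf 1}_{[L,\infty)}$, and $\varepsilon_L=\sum_{k\geq L}k^df(k)$ decays faster than any power of $L$. By (\ref{m}), for large $L$, the function $K(\phi-f)$ is at least $c\eta/2$ on $[0,\infty)$ and at least $-C\varepsilon_L$ elsewhere. Hence $u=Tf-T\phi$ satisfies
\[
u\geq0\ \text{ on }[0,\infty),\qquad u(0)\geq\delta,\qquad u\geq-C\varepsilon_L\ \text{ on }(-\infty,0),
\]
with $\delta,C$ independent of $L$. Thus $(Ku)(i)\geq0$ for $i\leq0$. For $0<i<L$ and large $L$, we also get $(Ku)(i)\geq c\delta-CL^d\varepsilon_L\geq0$. So $T^2\phi=e^{Ku}\,T^2f\geq\phi$ on $(-\infty,L)$, and hence everywhere.
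\end{proof}

\section{Existence of barriers $(\lambda=\infty)$}
Let $E_d$ be the set of meshes $h$ for which there is no barrier. We first show that such a mesh carries a continuum of cycles, and then that this can only happen at isolated values of $h$.

\begin{lemma}[Uniform bounds]\label{lm:uniform}
Let $0<t<1$ and let $u$ be a profile with $(T^2u)(0)\leq t\leq u(0)$. Then $(Tu)(j)$ and $(T^2u)(j)$ are at most $e^{-\delta j^d}$ for $j\geq0$, where $\delta>0$ depends only on $(c,t)$ and can be chosen locally uniformly.
\end{lemma}
\begin{proof}
By (\ref{low}), $g=Tu$ satisfies $g(j)\leq e^{-ct(j+1)^d}$ for $j\geq0$. Consequently,
\begin{equation}\label{g0}
\ln\frac1t\ \leq\ (Kg)(0)\ \leq\ c\sum_{k\geq0}m_k\min\left(g(0),e^{-ct(k+1)^d}\right).
\end{equation}
This bounds $g(0)$ from below, and we conclude by applying (\ref{low}) to $g$.
\end{proof}

\begin{lemma}\label{lm:family}
If $h\in E_d$, there are cycles $f_t$, $0<t<1$, which are non-decreasing in $t$ and satisfy $f_t(0)=t$.
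\end{lemma}
\begin{proof}
Let $u_0=t{\bf 1}_{(-\infty,0]}$ and $u_{n+1}=\max(u_0,T^2u_n)$. These profiles are non-decreasing in $n$ and in $t$. If $u_n(0)=t<(T^2u_n)(0)$, then $T^2u_n\geq u_0$, so $T^2u_n=u_{n+1}\geq u_n$ and $u_n$ is a barrier. This is excluded, so by induction $(T^2u_n)(0)\leq t=u_n(0)$ for all $n$. By Lemma \ref{lm:uniform} and dominated convergence, $f_t=\lim u_n$ is a profile with $f_t(0)=t$ and $T^2f_t\leq f_t$. Equality must hold, since otherwise $Tf_t$ would be a barrier.
\end{proof}

\begin{proposition}\label{pr:discrete}
The set $E_d$ is bounded and has no accumulation point in $(0,\infty)$.
\end{proposition}
\begin{proof}
Let $\cX$ be the Banach space of $u\colon\Z\to\C$ such that
\[
\|u\|=\sup_j\,(1+\max(j,0))^{d+2}|u(j)|<\infty.
\]
By (\ref{m}),
\begin{equation}\label{Kbound}
|(Ku)(j)|\leq C\|u\|(1+j)^d\quad(j\geq0),\qquad|(Ku)(j)|\leq\frac{C\|u\|}{|j|}\quad(j<0).
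\end{equation}
Let $f$ be a profile and $c_0>0$. By (\ref{low}) and (\ref{Kbound}), the map $(c,u)\mapsto Tu\in\cX$ is bounded on a complex neighbourhood of $(c_0,f)$. Its coordinates are holomorphic, so it is holomorphic. Its derivative $u\mapsto-(Tf)Ku$ is compact, because (\ref{Kbound}) makes it a norm limit of finite-rank operators. At a cycle $f$, with $g=Tf$, the derivative of $T^2$ is therefore the compact operator
\[
Ju=f\,K(g\,Ku),
\]
all of whose matrix entries are positive. By Lemma \ref{lm:uniform} and the bound $1-f\leq Kg$, the cycles for which $(c,f(0))$ lies in a given compact subset of $(0,\infty)\times(0,1)$ form a compact subset of $\cX$.

Let $E$ be the set of $c>0$ for which there exist a cycle $f$ with $f(0)=\frac12$ and a vector $v\geq0$ with $\|v\|=1$ and $Jv=v$. We proceed in four steps.

\emph{Step 1: if $h\in E_d$, then $h^d\in E$.} As $t\downarrow\frac12$, the cycles $f_t$ of Lemma \ref{lm:family} decrease, and converge in $\cX$, to a cycle $f$ with $f(0)=\frac12$. The vectors $v_t=(f_t-f)/\|f_t-f\|\geq0$ satisfy $v_t=Jv_t+o(1)$. As $J$ is compact, they have a limit point $v$, and $Jv=v$.

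\emph{Step 2: $E$ is bounded, and closed in $(0,\infty)$.} The right-hand side of (\ref{g0}), with $t=\frac12$, tends to $0$ as $c\to\infty$, so $E$ is bounded. Let $c_n\in E$ tend to $c_0>0$, with associated $f_n,J_n,v_n$. Along a subsequence, $f_n\to f$ and $J_n\to J$ in norm. Then $v_n=Jv_n+o(1)$, and we obtain $v$ as in Step 1.

\emph{Step 3: let $Q$ be the operator that sets the coordinate $0$ to zero. For $f,v$ as in the definition of $E$, the spectral radius of $QJ$ is less than $1$.} Put $v^*=v/f=K(gKv)>0$. For $u\geq0$ in $\cX$, the symmetry of $K$ gives
\[
\sum_jv^*(j)(Ju)(j)=\sum_kg(k)(Kv)(k)(Ku)(k)=\sum_jv^*(j)u(j),
\]
and the middle sum is finite by (\ref{Kbound}). If the compact operator $QJ$ had spectral radius at least $1$, the modulus $u\neq0$ of some eigenvector would satisfy $u\leq QJu$. Summing against $v^*$ would give $v^*(0)(Ju)(0)\leq0$, which is absurd.

\emph{Step 4: every accumulation point $c_0>0$ of $E$ is interior to $E$.} Take distinct $c_n\in E$ tending to $c_0$, with $f_n\to f$ as in Step 2. By Step 3 and the implicit function theorem, the equation
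\[
u=QT^2u+t{\bf 1}_{\{0\}}
\]
has a unique solution $u=u_{t,c}$ near $f$, holomorphic in $(t,c)$ near $(\frac12,c_0)$. Let $J$ now be the derivative of $T^2$ at $u_{t,c}$. The spectral radius of $QJ$ remains below $1$, so for real parameters,
\[
\psi:=\partial_tu=\sum_{k\geq0}(QJ)^k{\bf 1}_{\{0\}}\ \geq\ 0.
\]
Set $\Phi(t,c)=(T^2u_{t,c})(0)-t$. Then $\Phi=0$ means $T^2u=u$, and $\partial_t\Phi=0$ means $J\psi=\psi$. Both hold at $(\frac12,c_n)$ for large $n$. Indeed, there $u=f_n$, and the identity $v_n=QJv_n+v_n(0){\bf 1}_{\{0\}}$ shows that $v_n=v_n(0)\psi$. By the identity theorem, both hold at $(\frac12,c)$ for all real $c$ near $c_0$. For such $c$, the vector $u$ is real and is the image under $T$ of the positive sequence $Tu$. It is thus $(0,1]$-valued and, since $m$ is non-decreasing, non-increasing. The same then holds for $Tu$, and (\ref{low}) shows that $u$ is a profile. Hence $c\in E$.

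The accumulation points of $E$ in $(0,\infty)$ thus form a set which is open, closed and bounded, and therefore empty. Step 1 concludes the proof.
\end{proof}

\section{A planar map $(d=1)$}
From now on $d=1$, so that $(Kf)(j)=h\sum_{k\geq-j}f(k)$. Consider the automorphisms of $\C^2$ given by
\[
M(x,y)=\left(x\exp(-ye^x),\ ye^x\right)\qquad\text{and}\qquad R(x,y)=(y,x).
\]
They satisfy $RMR=M^{-1}$ and preserve the quadrant $(0,\infty)^2$. Along a forward orbit in this quadrant, $y$ increases and $x$ decays geometrically, so $y$ is bounded. We may thus define two $M$-invariant functions $B$ and $A=B\circ R$ on the quadrant by
\[
M^{-n}P\to(A(P),0)\qquad\text{and}\qquad M^nP\to(0,B(P))\qquad(n\to\infty).
\]
If we write $M^jP=h\,(f(j),g(-j))$ for $j\in\Z$, then telescoping gives
\begin{equation}\label{orbit}
f=\frac{A(P)}h\,Tg\qquad\text{and}\qquad g=\frac{B(P)}h\,Tf.
\end{equation}
The continuous analogue of $M$ is the flow $\dot x=-xy$, $\dot y=xy$, for which $A=B=x+y$. The difference $B-A$ is therefore the defect in the conservation law.

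To parametrize the level set $\{A=a\}$, $a>0$, we solve
\begin{equation}\label{system}
x(\tau+\tfrac12)=x(\tau-\tfrac12)e^{-y(\tau)},\qquad y(\tau+\tfrac12)=y(\tau-\tfrac12)e^{x(\tau)}
\end{equation}
in powers of $z=e^{a\tau}$. Put $\theta_k=\frac{ka/2}{\sinh(ka/2)}$, and define $p_0=q_1=1$ and
\begin{equation}\label{pq}
kp_k=\sum_{j=1}^k\theta_jq_jp_{k-j},\qquad(k-1)q_k=\sum_{j=1}^{k-1}\theta_jp_jq_{k-j}.
\end{equation}

\begin{lemma}\label{lm:coef}
The positive sequences $(p_k)_{k\geq0}$ and $(q_k)_{k\geq1}$ are non-increasing. For $k\geq1$, we have $|p_k-q_k|\leq\frac14k^{3/2}a^2$ and $\min(p_k,q_k)\geq1-k^2a^2$.
\end{lemma}
\begin{proof}
If a positive sequence satisfies $ku_k=\sum_{j=1}^kc_ju_{k-j}$ for all $k$, then
\[
(k+1)u_{k+1}-ku_k=c_1u_k+\sum_{j=1}^k(c_{j+1}-c_j)u_{k-j}.
\]
Hence $u_{k+1}\leq u_k$ as soon as $1\geq c_1\geq\cdots\geq c_{k+1}$. Since $\theta$ is decreasing and at most $1$, applying this alternately to $(p_k)$ and $(q_{k+1})$ proves monotonicity. Next, $1-\theta_k\leq k^2a^2/24$, and (\ref{pq}) gives
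\begin{align*}
k|p_k-q_k|&\leq(1-\theta_k)+2\sum_{1\leq j<k}|p_j-q_j|,\\
(k-1)(1-q_k)&\leq\sum_{1\leq j<k}\big((1-\theta_j)+(1-p_j)+(1-q_j)\big).
\end{align*}
The first line yields the bound on $|p_k-q_k|$ by induction, as $\frac1{24}+\frac15\leq\frac14$. If the last claim holds below $k$, the second line yields $1-q_k\leq\frac{49}{72}k^2a^2$, and then $1-p_k\leq k^2a^2$.
\end{proof}

For $\re\tau<0$ we may now set
\begin{equation}\label{series}
\begin{aligned}
x(\tau)&=a\sum_{k\geq0}p_kz^k=a\exp\Big(\sum_{k\geq1}\frac{\theta_kq_k}{k}z^k\Big),\\
y(\tau)&=-a\sum_{k\geq1}q_kz^k=-az\exp\Big(\sum_{k\geq1}\frac{\theta_kp_k}{k}z^k\Big).
\end{aligned}
\end{equation}
The second equality on each line is (\ref{pq}). These functions solve (\ref{system}), which extends them to entire functions without zeros. The curve
\[
\gamma(\tau)=\left(x(\tau+\tfrac14),\,y(\tau-\tfrac14)\right)
\]
satisfies $\gamma(\tau+1)=M\gamma(\tau)$. It can be written $U(z)$, where $U$ is entire, $U(0)=(a,0)$, $U'(0)\neq0$ and $U(e^az)=MU(z)$. Since $M$ is an automorphism, it follows that $U\colon\C\to\C^2$ is an injective immersion. Moreover,
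\begin{equation}\label{level}
\{A=a\}=\{U(z)\colon z<0\}.
\end{equation}
The inclusion $\supseteq$ is clear. Conversely, let $A(P)=a$ and $(x_n,y_n)=M^{-n}P$. Both $y_n$ and $a-x_n$ decay geometrically, so $e^{na}y_n$ has a positive limit. Choose $z<0$ so that the backward orbit $(x_n',y_n')$ of $U(z)$ gives the same limit, and let $\beta_n=\sup_{k\geq n}|\ln(y_k/y_k')|$. Then
\[
|x_n-x_n'|\leq C\sum_{k\geq n}|y_k-y_k'|\leq Ce^{-na}\beta_n\qquad\text{and}\qquad\beta_n\leq\sum_{k>n}|x_k-x_k'|.
\]
So $\beta_n=0$ for large $n$, and $P=U(z)$.

The next statement completes the proof of Theorem \ref{th:main}.

\begin{proposition}\label{pr:empty}
$E_1=\emptyset$.
\end{proposition}
\begin{proof}
Take $a=h$ and $P\in\{A=h\}$. In (\ref{orbit}), $f$ is then a profile, and $T^2f-f$ has the sign of $B(P)-h$. If there is no barrier, we must therefore have $B=h$ on $\{A=h\}$. By (\ref{level}), the set $\{(z,w)\in\C^2\colon U(z)=RU(w)\}$ is then uncountable. Its non-isolated points form a non-empty closed set $\Gamma$. At each point of $\Gamma$, the germs of the curves $U$ and $RU$ coincide. As $U$ is an injective immersion, $\Gamma$ is the graph of a biholomorphism between two open subsets of $\C$.

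Gluing two copies of $\C$ along this closed graph produces a connected (Hausdorff) Riemann surface $\Sigma$, on which $U$ and $RU$ define a non-constant holomorphic map to $\C^2$. The first copy of $\C$ is a proper subset of $\Sigma$, because the first coordinate of $U$ never vanishes while $RU(0)=(0,h)$. Lift this copy to the universal cover of $\Sigma$. The cover is not the disc, by Liouville's theorem. It is not the plane, since an injective entire function is onto. So it is the sphere, and $\Sigma$ is compact. This contradicts the maximum principle.
\end{proof}

We close this section with a first approximation of $B$ near the origin.

\begin{lemma}\label{lm:B}
There are $\delta,C>0$ with the following property. If $0\leq x_*\leq3y_*$ and $\epsilon=x_*+y_*>0$ is small enough, then $B$ extends holomorphically to the polydisc of radius $\delta\epsilon$ around $(x_*,y_*)$, where $|B-x-y|\leq C\epsilon^2$. At the point $(x_*,y_*)$, we have $\nabla B=(1,1)+O(\epsilon)$, and the forward orbit satisfies $x_n\leq C\epsilon e^{-nB}$.
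\end{lemma}
\begin{proof}
Let $(x_n,y_n)$ be an orbit started in the polydisc. Put $H_n=x_n+y_n$ and $r_n=x_n/y_n$. As long as $x_n,y_n=O(\epsilon)$,
\[
H_{n+1}=H_n+O(\epsilon|x_ny_n|)\qquad\text{and}\qquad r_{n+1}=r_n\exp\left(-H_n+O(\epsilon^2)\right).
\]
We claim that $|H_n-\epsilon|\leq3\delta\epsilon$ and $|1+r_n|\geq\frac12$ for all $n$, provided $\delta$ is small and $\epsilon$ is much smaller. This is true for $n=0$, since $r_0$ is within $O(\delta)$ of $[0,3]$. Suppose it holds at all times $k<n$. At those times, $|y_k|\leq3\epsilon$ and $|x_k|\leq\min(5\epsilon,3\epsilon|r_k|)$. Hence $r_k=r_0\exp(-k\epsilon(1+O(\delta)))$ for $k\leq n$. It follows that $|r_k|\leq4e^{-k\epsilon/2}$, that $r_n$ is within $O(\delta)$ of $[0,\infty)$, and that $|H_n-H_0|\leq C\epsilon^3\sum_ke^{-k\epsilon/2}\leq C\epsilon^2$. This proves the claim.

Thus $H_n$ converges uniformly to a holomorphic extension of $B$, with $|B-H_0|\leq C\epsilon^2$ and $|y_n-B|\leq C\epsilon e^{-n\epsilon/2}$. The last two assertions follow from Cauchy's estimate and from $x_n=x_0e^{-y_1-\cdots-y_n}$.
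\end{proof}

\section{The defect in the conservation law $(a\to0)$}
This section is devoted to the following estimate. All constants are independent of $a$.

\begin{proposition}\label{pr:split}
For small $a>0$, we have $|B-a|\leq a^{-C}e^{-2\pi^2/a}$ on $\{A=a\}$. Moreover, some point $P=(\frac a2,\frac a2)+O(a^2)$ satisfies
\[
A(P)=a\qquad\text{and}\qquad B(P)\geq a+\delta e^{-2\pi^2/a}.
\]
\end{proposition}

The level set (\ref{level}) is the image under $\gamma$ of the line $\im\tau=-\pi/a$. We compare $x,y$ with the solution of the continuous flow,
\[
X(\tau)=\frac{a}{1-e^{a\tau}},\qquad Y(\tau)=a-X(\tau)=X(-\tau).
\]
The defect will be detected near the pole $\tau=0$ and then transported to that line.

\begin{lemma}\label{lm:approx}
There is an absolute constant $C$ such that, for each $\ell\geq1$,
\[
|\ln(x/X)|+|\ln(y/Y)|\leq C|X|
\]
whenever $\re\tau\leq\ell$ and both $a$ and $|X(\tau)|$ are small enough in terms of $\ell$. Consequently, as $a,X\to0$ with $\re\tau$ bounded,
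\begin{equation}\label{deriv}
x'/x=-Y+o(|X|)\qquad\text{and}\qquad y'/y=X+o(|X|).
\end{equation}
\end{lemma}
\begin{proof}
First let $\re\tau<0$. By (\ref{series}), each logarithm equals $-\sum_{k\geq1}\frac{1-c_k}kz^k$, where $c_k$ is $\theta_kq_k$ or $\theta_kp_k$. By Lemma \ref{lm:coef}, the sequence $1-c_k$ is non-decreasing and lies between $0$ and $\min(1,2k^2a^2)$. The total variation of the coefficients $\frac{1-c_k}k$, which start from and return to $0$, is thus at most $2\sum_k\frac{1-c_k}{k(k+1)}\leq Ca$. Summation by parts bounds the series by $Ca/|1-z|=C|X|$.

The rest of the domain is reached by $O(\ell)$ applications of (\ref{system}). On $|\re\tau|\leq\ell$, the derivative of $1/X$ is bounded and $|Y|\leq2|X|$, while $(\ln X)'=-Y$ and $(\ln Y)'=X$. So $X$ changes by a factor $1+O(\ell|X|)$ along the way, and each application changes the logarithms by $O(|X|^2)$. The total change is at most $|X|$ when $|X|$ is small in terms of $\ell$. Finally, (\ref{deriv}) follows from Cauchy's estimate on discs of radius $\ell/2$, with $\ell$ arbitrarily large.
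\end{proof}

On the line $\im\tau=-\pi/a$, the lemma gives $\ln(\gamma_2/\gamma_1)=a(\re\tau+O(1))$ for bounded $\re\tau$. So $\gamma$ crosses the diagonal at a point with $\re\tau=O(1)$. We translate the argument of $x$, $y$ and $\gamma$ by this bounded real amount, which preserves (\ref{system}) and Lemma \ref{lm:approx}. Then $\gamma(\tau_*)$ lies on the diagonal, where $\tau_*=-i\pi/a$. The curve
\[
\tilde\gamma(\tau)=R\gamma(-\tau)
\]
also satisfies $\tilde\gamma(\tau+1)=M\tilde\gamma(\tau)$. As $\gamma$ has period $2\pi i/a$, we have $\tilde\gamma(\tau_*+u)=R\gamma(\tau_*-u)$. In particular $\tilde\gamma(\tau_*)=\gamma(\tau_*)$, and $B(\tilde\gamma(\tau_*+u))=a$ for real $u$.

Write $s=-\im\tau$ and $\bar s=\min(s,2\pi/a-s)$. For a large constant $\nu$, consider the rectangle
\[
S=\{|\re\tau|\leq4,\ \bar s\geq\nu\},
\]
on which $|X|\leq C/\bar s$. By Lemma \ref{lm:approx}, we may choose coordinatewise logarithms $\zeta,\tilde\zeta$ of $\gamma,\tilde\gamma$ on $S$ so that $D=\zeta-\tilde\zeta$ is $O(1/\bar s)$, and their derivatives are bounded. In logarithmic coordinates, $M$ is a composition of two shears. Its Jacobian matrix has determinant $1$ and equals $I+O(|x|+|y|)$ for small $x,y$, and its second derivatives are bounded there. Therefore, with
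\[
\Theta=\det(\zeta',D)+\det(\tilde\zeta',D),
\]
we have, whenever $\tau,\tau+1\in S$,
\begin{equation}\label{steps}
|D(\tau+1)-D(\tau)|\leq\frac C{\bar s}|D(\tau)|,\qquad|\Theta(\tau+1)-\Theta(\tau)|\leq C|D(\tau)|^2,
\end{equation}
where $C$ does not depend on $\nu$. For the second bound, note that the Jacobian matrix at $\zeta(\tau)$ maps $\zeta'(\tau)$ to $\zeta'(\tau+1)$ and $D(\tau)$ to $D(\tau+1)+O(|D|^2)$, and similarly at $\tilde\zeta(\tau)$.

\begin{lemma}\label{lm:D}
If $\nu$ is a large enough constant, then $|D|\leq C\bar s^{\,\nu}e^{-2\pi\bar s}$ on $S$ for all small $a$.
\end{lemma}
\begin{proof}
Let $W(s)=s^\nu e^{-2\pi s}$ and $\mu=\max_S|D|/W(\bar s)$. Take $\tau$ with $|\re\tau|\leq\frac12$ and $\nu+1\leq s\leq\pi/a$. Let $S'$ be the part of $S$ with real part between $\frac12(\re\tau-1)$ and $\frac12(\re\tau+1)$. Since $D(\tau_*)=0$, the residue theorem gives
\[
D(\tau)=\frac1{2i}\oint_{\partial S'}\big(\cot\pi(\sigma-\tau)-\cot\pi(\sigma-\tau_*)\big)D(\sigma)\,d\sigma.
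\]
The contour stays at distance at least $\frac14$ from the poles. So the kernel is $O(e^{-2\pi r})$, where $r$ is the distance from $-\im\sigma$ to the interval $[s,\pi/a]$. The horizontal sides thus contribute $O(e^{-2\pi(s-\nu)})$. The kernel has period $1$, so by (\ref{steps}) the two vertical sides together contribute at most
\[
C\mu\left(e^{-2\pi s}\int_\nu^st^{\nu-1}dt+\int_s^\infty t^{\nu-1}e^{-2\pi t}dt\right)\leq\frac{C\mu}\nu W(s).
\]
Hence $|D(\tau)|\leq(C_\nu+C\mu/\nu)W(\bar s)$, with $C$ independent of $\nu$. This bound is trivial for $\nu\leq s\leq\nu+1$. It extends to $s\geq\pi/a$ by reflection, since $D$ is real on $s=\pi/a$. By (\ref{steps}) it extends to $|\re\tau|\leq4$, at the cost of an absolute factor. So $\mu\leq C_\nu+C\mu/\nu$, and we choose $\nu\geq2C$.
\end{proof}

For the lower bound we need a fact about nearly periodic functions.

\begin{lemma}\label{lm:periodic}
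Let $2\pi<\rho<4\pi$ and $\ell\geq1$. Let $\varphi$ be holomorphic on $\{|\re\tau|\leq\ell,\ s\geq s_0\}$. Assume that, uniformly as $s\to\infty$, $\varphi\to0$ and $\varphi(\tau+1)-\varphi(\tau)=O(e^{-\rho s})$. Then
\[
\omega=\lim_{s\to\infty}\int_{-\frac12-is}^{\frac12-is}\varphi(\sigma)e^{2\pi i\sigma}d\sigma
\]
exists, and $\varphi(\tau)=\omega e^{-2\pi i\tau}+O(e^{-\rho s})$ for $|\re\tau|\leq\ell-\frac12$.
\end{lemma}
\begin{proof}
The derivative of $\tau\mapsto\int_\tau^{\tau+1}\varphi(\sigma)e^{2\pi i\sigma}d\sigma$ is $O(e^{(2\pi-\rho)s})$. So this integral has a limit $\omega$ as $s\to\infty$, independent of $\re\tau$. Now put $w=e^{2\pi i(\sigma-\tau)}$. By the residue theorem, $\varphi(\tau)$ is the integral of $\frac{w^2}{w-1}\varphi(\sigma)$ around the rectangle $|\re(\sigma-\tau)|\leq\frac12$, $s_0\leq-\im\sigma\leq s_1$. The top side contributes $O(e^{-4\pi s})$. On the vertical sides the kernel is at most $\min(|w|,|w|^2)$, so together they contribute $O(e^{-\rho s})$. On the bottom side the kernel is $w+O(1)$, and the contribution tends to $\omega e^{-2\pi i\tau}$ as $s_1\to\infty$.
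\end{proof}

\begin{lemma}\label{lm:Theta}
For small $a$, we have $\max_{-1/2\leq u\leq1/2}|\Theta(\tau_*+u)|\geq\delta e^{-2\pi^2/a}$.
\end{lemma}
\begin{proof}
Let $I(s)$ be the integral of $\Theta(\sigma)e^{2\pi i\sigma}$ from $-\frac12-is$ to $\frac12-is$. By (\ref{steps}) and Lemma \ref{lm:D}, for $\nu\leq s\leq\pi/a$,
\begin{equation}\label{I}
\Theta(\tau+1)-\Theta(\tau)=O(e^{-7\pi s/2})\quad\text{and}\quad|I(s)-I(\pi/a)|\leq Ce^{-3\pi s/2}.
\end{equation}
If the lemma fails, then $I(\pi/a)\to0$ along some sequence $a\to0$. By Lemma \ref{lm:approx} and Montel's theorem, we may assume that $x,y$ converge locally uniformly on a left half-plane, and hence on $\C$ by (\ref{system}). For the rest of the proof, $x,y,D,\Theta,I$ denote the limits. Lemma \ref{lm:coef} shows that $a\sum_k|p_k-q_k||z|^k=O(\sqrt a)$ for fixed $\tau$ with $\re\tau<0$, so $y=-x$. Thus $x$ is an entire function with
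\begin{equation}\label{inner}
x(\tau+\tfrac12)=x(\tau-\tfrac12)e^{x(\tau)}.
\end{equation}
By Lemma \ref{lm:approx}, $x(\tau)\sim-1/\tau$ as $\tau\to\infty$ in any half-plane $\re\tau\leq\ell$.

\emph{Step 1: $x$ is nearly odd.} Put $\tilde x(\tau)=-x(-\tau)$, $F=\ln(x/\tilde x)$ and $b=x'/x+\tilde x'/\tilde x$. Then $D(\tau)=(F(\tau+\frac14),F(\tau-\frac14))$ and
\[
\Theta(\tau)=b(\tau+\tfrac14)F(\tau-\tfrac14)-b(\tau-\tfrac14)F(\tau+\tfrac14).
\]
By (\ref{I}) we have $I(s)\to0$ as $s\to\infty$, so Lemma \ref{lm:periodic} gives $\Theta=O(e^{-7\pi s/2})$ for $|\re\tau|\leq3$. Since $b\sim-2/\tau$ by (\ref{deriv}), the function $\varphi=F/b$ tends to $0$ and satisfies
\[
\varphi(\tau+\tfrac12)-\varphi(\tau)=O(e^{-3\pi s})\qquad(|\re\tau|\leq2).
\]
Lemma \ref{lm:periodic} now gives $\varphi=\omega e^{-2\pi i\tau}+O(e^{-3\pi s})$, and the last display forces $\omega=0$. Hence the even function $x(\sigma)+x(-\sigma)$ is $O(e^{-3\pi|\sigma|})$ on the imaginary axis.

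\emph{Step 2: an upper bound on the expansion of $x$.} For $\re\tau<0$, Cauchy's formula gives
\[
x(\tau)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{x(\sigma)+x(-\sigma)}{\sigma-\tau}\,d\sigma,
\]
as one sees by closing the contour to the left for $x(\sigma)$ and to the right for $x(-\sigma)$. Expanding the kernel, we find that as $\tau\to-\infty$ along the real axis, $x$ has an asymptotic expansion
\begin{equation}\label{gevrey}
\hat x=-\sum_{n\geq0}\frac{(-1)^nw_n}{\tau^{2n+1}},\qquad w_0=1,\qquad|w_n|\leq C\frac{(2n)!}{(3\pi)^{2n}}.
\end{equation}

\emph{Step 3: a lower bound.} By (\ref{inner}), the formal series $\hat x$ satisfies
\[
\hat x'=\hat x\cdot\frac{\partial/2}{\sinh(\partial/2)}\,\hat x,\qquad\partial=\frac d{d\tau}.
\]
Write $\frac{u/2}{\sin(u/2)}=\sum_k\beta_ku^{2k}$. This series has positive coefficients and radius of convergence $2\pi$. Identifying coefficients, we get
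\[
(2n+1)w_n=\sum_{i+j+k=n}w_iw_j\beta_k\frac{(2j+2k)!}{(2j)!}.
\]
For $n\geq1$, exactly two terms on the right involve $w_n$, and each equals $w_n$. By induction, all the $w_n$ are positive, and the term $k=n$ gives $(2n-1)w_n\geq\beta_n(2n)!$. This contradicts (\ref{gevrey}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:split}]
By (\ref{level}), every orbit in $\{A=a\}$ contains a point $\gamma(\tau_*+u)$ with $-\frac12\leq u\leq\frac12$. For such $u$, both $\gamma$ and $\tilde\gamma$ equal $(\frac a2,\frac a2)+O(a^2)$. By Lemma \ref{lm:D} and Cauchy's estimate, $D$ and $D'$ are $O(a^{-\nu}e^{-2\pi^2/a})$ there. Since $B(\tilde\gamma)=a$, the upper bound follows from Lemma \ref{lm:B}.

In logarithmic coordinates, the gradient of $B$ at $\tilde\zeta$ is $\frac a2(1,1)+o(a)$. It is exactly orthogonal to $\tilde\zeta'$, which is $\frac a2(-1,1)+o(a)$ by (\ref{deriv}). Its scalar product with $D$ is therefore $-(1+o(1))\det(\tilde\zeta',D)$. As $\Theta=2\det(\tilde\zeta',D)+\det(D',D)$, Taylor's formula yields
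\[
B(\gamma)-a=-\left(\tfrac12+o(1)\right)\Theta+O\left(e^{-3\pi^2/a}\right).
\]
Finally, the identity $\tilde\gamma(\tau_*+u)=R\gamma(\tau_*-u)$ shows that the real function $u\mapsto\Theta(\tau_*+u)$ is odd. By Lemma \ref{lm:Theta}, its minimum on $[-\frac12,\frac12]$ is at most $-\delta e^{-2\pi^2/a}$.
\end{proof}

\section{The threshold $(\lambda\approx2\pi^2/h)$}
It remains to compare the defect with the effect of truncation. Throughout, $h$ is small.

\begin{proof}[Proof of Theorem \ref{th:threshold}]
\emph{Above the threshold.} Assume $\lambda\geq2\pi^2/h$. Take the point $P$ of Proposition \ref{pr:split} with $a=h$, and let $f,g$ be as in (\ref{orbit}). Put $n=\lceil1/h\rceil$ and $L=N-n$, so that $Lh\geq2\pi^2/h-2$. Lemma \ref{lm:B} gives $f(k)\leq Ce^{-kh}$ for $k\geq0$. Hence
\[
h\sum_{k\geq L}f(k)\ \leq\ Ce^{-2\pi^2/h}\ \leq\ \ln\left(1+\frac\delta he^{-2\pi^2/h}\right)\ \leq\ \ln\frac{B(P)}h.
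\]
The profile $\phi=f{\bf 1}_{(-\infty,L)}$ thus satisfies $T\phi\leq\frac{B(P)}hTf=g$, and so $T^2\phi\geq Tg=f\geq\phi$. By Lemma \ref{lm:compare},
\[
f^+(0)\geq f(-n)\geq f(0)\qquad\text{and}\qquad f^-(0)\leq g(n)\leq g(0)e^{-nhf(0)}.
\]
Since $nh\geq1$ and both $f(0)$ and $g(0)$ equal $\frac12+O(h)$, we get $f^+(0)>f^-(0)$.

\medskip\emph{Below the threshold.} We follow the argument of \cite{Sa}, keeping track of the defect. Assume $\lambda\leq2\pi^2/h$, and now write $f=f^+$ and $g=f^-$. The points $P_j=h(f(j),g(-j))$, $|j|\leq N$, satisfy $P_{j+1}=MP_j$, and $f(-N)=g(-N)=1$. Evaluating $A$ at $P_{-N}$ and $B$ at $P_N$, we find
\[
a:=A(P_0)=B(hg(N),h)\qquad\text{and}\qquad B(P_0)=B(hf(N),h).
\]
With $\Delta=B-A$, Lemma \ref{lm:B} gives
\begin{equation}\label{ends}
a=h(1+g(N))+O(h^2)\qquad\text{and}\qquad\Delta(P_0)\geq\frac h2\big(f(N)-g(N)\big).
\end{equation}

At any point of the quadrant with $x+y\leq2h$, both $A$ and $B$ equal $x+y+O(h^2)$. Indeed, Lemma \ref{lm:B} applies to one of them, and Proposition \ref{pr:split}, with its mirror image under $R$, handles the other. In particular $h(f(j)+g(-j))=a+O(h^2)$ for all $j$. Summing over $j$ and using $\lambda h=O(1)$, we obtain
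\[
-\ln\big(f(N)g(N)\big)=h\sum_{k=-N}^{N-1}\big(f(k)+g(k)\big)=2\lambda(1+g(N))+O(1).
\]
Since $g\leq f$, this shows first that $g(N)\leq Ce^{-\lambda}$, and then that $f(N)\geq\delta e^{-\lambda}$. Put $\kappa=f(0)-g(0)\in[0,1]$. The definition of $T_{\lambda,h}$ gives $g(N)\leq f(N)e^{-h\kappa}$, so (\ref{ends}) yields
\begin{equation}\label{force}
\Delta(P_0)\geq\delta h^2e^{-\lambda}\kappa.
\end{equation}

For a bound in the other direction, let $H=h(f(0)+g(0))$ and
\[
\varphi(t)=\Delta\left(\tfrac H2(1+t),\tfrac H2(1-t)\right),\qquad-1<t<1.
\]
Then $\varphi(0)=0$, and $\Delta(P_0)=\varphi(t_0)$ with $0\leq t_0=h\kappa/H\leq2\kappa$. On this segment $A=a+O(h^2)$, so Proposition \ref{pr:split} gives $|\varphi|\leq\eta:=h^{-C}e^{-2\pi^2/a}$. By Lemma \ref{lm:B}, $\varphi$ is holomorphic and bounded by $1$ on a fixed complex neighbourhood of $[-\frac12,\frac12]$. On this interval, its Chebyshev expansion truncated at a degree $n=O(\ln\frac1\eta)=O(\frac1h)$ therefore approximates $\varphi$ and $\varphi'$ within $\eta$. Markov's inequality for polynomials then gives $|\varphi'|\leq Cn^2\eta$ there. Hence $|\varphi(t_0)|\leq Ch^{-2}\eta\,t_0$, a bound which is trivial if $t_0>\frac12$. Thus
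\begin{equation}\label{defect}
\Delta(P_0)\leq h^{-C}e^{-2\pi^2/a}\kappa.
\end{equation}

If $\kappa=0$, then $P_0=RP_0$, so $P_{-j}=RP_j$ for all $j$ and $f=g$. Otherwise, (\ref{force}) and (\ref{defect}) imply
\[
\lambda\geq\frac{2\pi^2}a-C\ln\frac1h.
\]
As $a\leq3h$, this forces $\lambda\geq1/h$. Then $g(N)\leq Ce^{-\lambda}=O(h)$, and (\ref{ends}) gives $a=h+O(h^2)$. We conclude that $f^+\neq f^-$ is possible only if $\lambda>2\pi^2/h-C\ln\frac1h$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Al} D. Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms} 18 (2001).
\bibitem{ARS} O. Angel, G. Ray and Y. Spinka. A noisy min-max game on trees. arXiv:2605.11539.
\bibitem{ELMP} N. Enriquez, M. Liu, L. M\'enard and V. Perchet. Optimal unimodular matchings. arXiv:2407.03141.
\bibitem{FS} E. Fontich and C. Sim\'o. The splitting of separatrices for analytic diffeomorphisms. \emph{Ergodic Theory Dynam. Systems} 10 (1990).
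\bibitem{Ge} V. Gelfreich. A proof of the exponentially small transversality of the separatrices for the standard map. \emph{Comm. Math. Phys.} 201 (1999).
\bibitem{GS} V. Gelfreich and D. Sauzin. Borel summation and splitting of separatrices for the H\'enon map. \emph{Ann. Inst. Fourier} 51 (2001).
\bibitem{HM} A. E. Holroyd and J. B. Martin. Galton-Watson games. arXiv:1904.04150.
\bibitem{KPRS} S. Karmakar, M. Podder, S. Roy and S. Sadhukhan. Percolation games on rooted, edge-weighted random trees. arXiv:2406.00831.
\bibitem{KS} R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. \emph{Proc. 22nd FOCS} (1981).
\bibitem{Ke} J. P. Keener. Propagation and its failure in coupled systems of discrete excitable cells. \emph{SIAM J. Appl. Math.} 47 (1987).
\bibitem{La} J. Larsson. The minimum perfect matching in pseudo-dimension $0<q<1$. arXiv:1403.3635.
\bibitem{MP} M. M\'ezard and G. Parisi. Replicas and optimization. \emph{J. Physique Lett.} 46 (1985).
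\bibitem{Pa} R. Parviainen. Random assignment with integer costs. \emph{Combin. Probab. Comput.} 13 (2004).
\bibitem{Sa} J. Salez. The M\'ezard-Parisi equation for matchings in pseudo-dimension $d>1$. arXiv:1409.2813.
\bibitem{Su} Yu. B. Suris. On the complex separatrices of some standard-like maps. \emph{Nonlinearity} 7 (1994).
\bibitem{Us} S. Ushiro. Sur les liaisons-cols des syst\`emes dynamiques analytiques. \emph{C. R. Acad. Sci. Paris} 291 (1980).
\bibitem{Wa} J. W\"astlund. Replica symmetry of the minimum matching. \emph{Ann. of Math.} 175 (2012). See also arXiv:0908.1920.
\end{thebibliography}
\end{document}
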